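# An Exact Condition for Time-Scale Separation in Tracking-Based Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking-based equilibrium seeking algorithms are analyzed as singularly perturbed systems, under hypotheses on the reduced system that are only known to be sufficient. We find the hypothesis that is also necessary. Fix a Lipschitz reduced vector field. Every Lipschitz interconnection with an exponentially stable boundary layer is globally asymptotically stable, for sufficient time-scale separation, if and only if the field has a Lyapunov function whose negative gradient forms a uniformly acute angle with it. Otherwise, stability is already lost in a system whose fast part is a one-step delay. The best cosine of this angle also determines the largest admissible time-scale parameter, with an asymptotically exact constant. As an application, we prove that Primal-Dual TRADES converges linearly from every initial condition under Slater's condition, with no rank assumption on the coupling constraints.

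## I. Introduction

In an aggregative game over a network, no player observes the aggregate on which its cost depends. A common remedy is to estimate the aggregate by dynamic consensus and to slow down the strategy updates by a factor $\delta$. Carnevale, Fabiani, Fele, Margellos and Notarstefano [1] design Primal TRADES and Primal-Dual TRADES in this way. They derive convergence of both from one result, [1, Th. II.5], which states that an exponentially stable reduced system and an exponentially stable boundary layer yield a globally exponentially stable interconnection for small $\delta$.

That theorem is modular, since it asks nothing of the coupling except Lipschitz continuity. Its price is global exponential stability of the reduced system, for which [1] assumes strong monotonicity and a constraint matrix with full row rank. We ask the following question.

*What is the weakest hypothesis on the reduced system under which such a modular theorem gives global asymptotic stability?*

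### A. Related work

Asymptotic stability of the two subsystems gives, in general, only semiglobal practical stability of the interconnection [5]. Exact convergence is classically obtained from exponential stability [3, Ch. 11] or from the quadratic-type Lyapunov functions of Saberi and Khalil [4]. The latter approach is extended to nested systems and compact sets in [6]. A discrete-time version for distributed algorithms, which also gives LaSalle-type conclusions, is developed in [2]. All these conditions are sufficient ones.

Angle conditions are standard in the study of descent methods [7]. Bárta, Chill and Fašangová [8] relate them to gradient systems in a Riemannian metric. Relative errors in gradient methods go back to Polyak [9] and are studied for strongly monotone saddle-point problems in [10]. We know of no earlier result showing that a condition of this kind is necessary for singular perturbations to preserve stability.

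For generalized Nash equilibria (GNE) under partial information, convergence under Slater's condition is known on undirected graphs [11]. The linear rates in [1] and [12] require full row rank. For centralized optimization, Qu and Li [13] prove global exponential stability of the augmented primal-dual dynamics under that rank condition, and [14] shows that the global property can fail without it. A weaker condition for a different centralized dynamics is given in [15].

### B. Contributions

We associate with the reduced vector field a number $\eta^\star\in[0,1]$, its *angle margin*, and prove three results.

1. Time-scale separation preserves global asymptotic stability in every interconnection if and only if $\eta^\star>0$ (Theorem III.1). The main step is a closing lemma whose Lipschitz constant does not depend on $\delta$.
2. If the boundary layer contracts by a factor $q$ and is coupled with gain $G$, the largest admissible $\delta$ is $(\eta^\star+o(1))(1-q)/G$ as $G\to\infty$ (Theorem IV.1).
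3. The augmented primal-dual field of a strongly monotone game has positive margin under Slater's condition. Hence Primal-Dual TRADES needs no rank assumption (Theorem V.3).

| | [5] | [1] | [2], [4] | This paper |
|---|---|---|---|---|
| Reduced system | asymptotically stable | exponentially stable | quadratic-type function | $\eta^\star>0$ |
| Exact convergence | no | yes | yes | yes |
| Shown necessary for exact convergence | – | no | no | yes |

*Table I. Hypotheses on the reduced system.*

Necessity concerns the class of all interconnections with a given reduced field, which is the class a modular theorem has to cover. An individual interconnection can be stable when $\eta^\star=0$.

### C. Paper organization

Section II introduces the setting and the margin. Sections III and IV prove the two general theorems. Section V treats aggregative games, and Section VI gives examples. The technical lemmas of Sections III and V are proved in the Appendix.

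*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B$ is the closed unit ball. The distance from $x$ to a set $S$ is $|x|_S$, and $P_S$ is the projection onto a closed convex set $S$. The componentwise positive part is $[\cdot]_+$. A compact set is globally asymptotically stable (GAS) if it is Lyapunov stable and attracts every solution. We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

## II. Mathematical preliminaries

### A. Problem definition and main assumptions

We consider the system
$$x^{t+1}=x^t+\delta f(x^t,w^t),\qquad w^{t+1}=g(w^t,x^t),\tag{1}$$
with slow state $x^t\in\mathbb R^n$, fast state $w^t\in\mathbb R^m$ and $\delta>0$. We keep the reduced field fixed and let everything else vary.

**Standing Assumption II.1 (Reduced field).** The map $r:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, and $Z:=r^{-1}(0)$ is nonempty and compact. □

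**Definition II.2 (Realization).** System (1) is a *realization of $r$ with data* $(G,q)$, where $G>0$ and $q\in[0,1)$, if $f$ and $g$ are Lipschitz and there are a Lipschitz map $h$, a function $E$ and constants $e_1,e_2>0$ such that, for all $x,x',w$,
$$e_1|w-h(x)|\le E(x,w)\le e_2|w-h(x)|,\tag{2a}$$
$$|f(x,w)-r(x)|\le E(x,w),\tag{2b}$$
$$E(x',g(w,x))\le qE(x,w)+G|x'-x|.\tag{2c}$$
Its equilibrium set is $\mathcal Z:=\{(x,h(x)):x\in Z\}$. □

The map $g$ may depend on $\delta$, provided (2) holds with the same $h,E,G,q$ for all values of $\delta$ considered.

**Remark II.3.** Definition II.2 covers the systems of [1, Th. II.5] on $\mathbb R^n$, with constants independent of $\delta$ as in the proof given there. That theorem assumes a function $U$ of $\psi=w-h(x)$ with the following properties:

- $b_1|\psi|^2\le U(\psi)\le b_2|\psi|^2$;
- $U$ decreases by at least $b_3|\psi|^2$ per step when $x$ is frozen;
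- $|U(\psi)-U(\psi')|\le b_4|\psi-\psi'|(|\psi|+|\psi'|)$.

Then $\sqrt U$ is $(b_4/\sqrt{b_1})$-Lipschitz. If $L_f$ and $L_h$ are the Lipschitz constants of $f$ and $h$, (2) holds with $E=L_f\sqrt{U/b_1}$, $q=\sqrt{1-b_3/b_2}$ and $G=L_fL_hb_4/b_1$. Conversely, in all our counterexamples $E$ is a norm of $\psi$, so $U=E^2$ has the three properties. □

### B. The angle margin

For $\eta\in(0,1)$, consider the differential inclusion
$$\dot x\in r(x)+\eta\,|r(x)|\,\mathbb B.\tag{3}$$

**Definition II.4 (Angle margin).** The margin $\eta^\star$ of $r$ is the supremum of those $\eta\in(0,1)$ for which $Z$ is GAS for (3), with $\sup\emptyset=0$. □

A *Lyapunov candidate* is a radially unbounded $C^1$ function $V\ge0$ that vanishes exactly on $Z$ and satisfies $\nabla V\ne0$ off $Z$.

**Lemma II.5.** The margin $\eta^\star$ is the supremum of those $\eta\in(0,1)$ for which some Lyapunov candidate satisfies
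$$\langle\nabla V(x),r(x)\rangle\le-\eta\,|\nabla V(x)|\,|r(x)|\quad\text{for all }x.\tag{4}$$

*Proof.* The maximum of $\langle\nabla V,\cdot\rangle$ over the right-hand side of (3) is $\langle\nabla V,r\rangle+\eta|\nabla V||r|$. Hence (4) makes $V$ a strict Lyapunov function for (3) with any smaller parameter.

For the converse we use the following theorem [16]. If a compact set is GAS for a locally Lipschitz inclusion with nonempty compact convex values, then there is a smooth radially unbounded $V\ge0$, vanishing exactly on that set, whose derivative along every admissible velocity is at most $-V$. Applied to (3), it gives a candidate satisfying (4). ∎

**Remark II.6.** The earlier hypotheses imply $\eta^\star>0$. In [1, Th. II.5], a function $W$ comparable to $|x-x^\star|^2$ decreases along $r$ at rate $c_3|x-x^\star|^2$ and has slope at most $2c_4|x-x^\star|$. It therefore decreases along (3) whenever $\eta<c_3/(2c_4L)$.

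The quadratic-type conditions, in the form of [2, Assumption 2], require a function $D\ge0$ with
$$\langle\nabla W,r\rangle\le-c_1D^2,\qquad|\nabla W|\le c_2D,\qquad|r|\le c_4D.\tag{5}$$
If $W$ is a Lyapunov candidate, this gives (4) with $\eta=c_1/(c_2c_4)$. Example VI.2 shows that (5) is strictly stronger than (4). □

## III. Preservation of global asymptotic stability

### A. The exact condition

**Theorem III.1.** The following statements are equivalent.

(i) For every realization of $r$ there is $\bar\delta>0$ such that $\mathcal Z$ is GAS for all $\delta\in(0,\bar\delta)$.

(ii) The same holds for every delay system $x^{t+1}=x^t+\delta f(x^t,x^{t-1})$ with $f$ Lipschitz and $f(x,x)=r(x)$.

(iii) $\eta^\star>0$.

(iv) Some Lyapunov candidate satisfies (4) with some $\eta>0$.

(v) For some Lyapunov candidate, $r=-M(x)\nabla V(x)$ off $Z$, where the matrices $M(x)$ are symmetric positive definite and have uniformly bounded condition number.

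Moreover, $\mathcal Z$ is GAS in every realization with data $(G,q)$ whenever
$$0<\delta<\frac{\eta^\star}{1+\eta^\star}\cdot\frac{1-q}{G+2L}.\tag{6}$$
□

Thus a modular singular perturbation theorem holds exactly for gradient systems with a preconditioner of bounded condition number. The speed of the reduced dynamics plays no role in this condition.

### B. Proof of Theorem III.1

We proceed in five steps. Along a sequence $x^t$ we write $R^t:=|r(x^t)|$, and along a solution of (1) we write $E^t:=E(x^t,w^t)$.

*1. Elementary implications:* a delay system is a realization with $h(x)=g(w,x)=x$, $q=0$ and $E=G|w-x|$, where $G$ is a Lipschitz constant of $f$. So (i) implies (ii). Lemma II.5 shows that (iii) and (iv) are equivalent.

The equivalence of (iv) and (v) follows the idea of [8]. If (v) holds with condition number at most $k$, then (4) holds with $\eta=1/k$. Conversely, let $a=\nabla V/|\nabla V|$, $b=-r/|r|$ and $c=\langle a,b\rangle\ge\eta$. The matrix $M_0=I-aa^\top+bb^\top/c$ maps $a$ to $b$. It is the identity if $a=b$. Otherwise it has determinant $c$ and trace $1+1/c$ on the span of $a$ and $b$, and is the identity on the orthogonal complement. Its eigenvalues therefore lie in $[\eta^2/2,2/\eta]$, and we take $M=(|r|/|\nabla V|)M_0$.

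*2. An invariant cone and the implication (iii)⇒(i):* the next lemma shows that, after a transient, the fast error is proportional to the slow speed.

**Lemma III.2.** Let $\kappa>0$ satisfy
$$\delta(G+\kappa L)\le(1-q)\frac{\kappa}{1+\kappa}.\tag{7}$$
Then $\mathcal K:=\{(x,w):E(x,w)\le\kappa|r(x)|\}$ is forward invariant. Outside $\mathcal K$ we have $|x^{t+1}-x^t|\le\delta(1+1/\kappa)E^t$ and $E^{t+1}\le\omega E^t$, where $\omega:=q+(1-q)G/(G+\kappa L)<1$. □

**Lemma III.3.** Let (7) hold and let $Z$ be GAS for (3). Suppose there are an integer $T\ge1$ and $\tau>0$ such that, for every solution starting in $\mathcal K$, the polygon that visits $x^{jT}$ at time $j\tau$, $j=0,1,\dots$, solves (3). Then $\mathcal Z$ is GAS. □

Given (6), choose $\eta<\eta^\star$ with $\delta(G+2L)\le(1-q)\eta/(1+\eta)$. Define $\kappa\in(0,\eta)$ by
$$\frac{\kappa}{1+\kappa}=\frac{\eta}{1+\eta}-\delta L .$$
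Then (7) holds. With $\epsilon:=\delta L(1+\kappa)$, the definition of $\kappa$ reads $\kappa+\epsilon=\eta(1-\epsilon)$.

In $\mathcal K$, the velocity $f(x^t,w^t)$ is within $\kappa R^t$ of $r(x^t)$. At any point $\xi$ of the segment from $x^t$ to $x^{t+1}$, we have $|r(\xi)-r(x^t)|\le\epsilon R^t$. Hence
$$|f(x^t,w^t)-r(\xi)|\le(\kappa+\epsilon)R^t=\eta(1-\epsilon)R^t\le\eta|r(\xi)|.$$
Lemma III.3 applies with $T=1$ and $\tau=\delta$. This proves the sufficiency of (6), and hence (iii)⇒(i).

*3. Persistent trajectories:* it remains to show that (ii) fails when $\eta^\star=0$. Consider a curve or sequence in $\mathbb R^n\setminus Z$, defined for all positive and negative times. We call it *persistent* if it is bounded in negative time, or if its distance from $Z$ does not tend to zero in positive time. In particular, periodic sequences outside $Z$ are persistent.

**Lemma III.4.** (a) If $Z$ is not GAS for (3), then (3) has a persistent solution.

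(b) Suppose a realization has a solution $(x^t,w^t)_{t\in\mathbb Z}$ such that $x^t$ is persistent, and $w^t$ is bounded in negative time whenever $x^t$ is. Then $\mathcal Z$ is not GAS. □

Let $\eta^\star=0$ and $\delta L\le1/3000$. Take a persistent solution $x(\cdot)$ of (3) with $\eta=\delta L$, and put $x^t:=x(t\delta)$. On $[t\delta,(t+1)\delta]$ we have $|r(x(\cdot))|\le e^{2\delta L}R^t$. Therefore $|x(\cdot)-x^t|\le1.01\,\delta R^t$ and $|\dot x-r(x^t)|\le3\delta LR^t$ on that interval. Since $R^t\le L|x^t|_Z$, the sampled sequence is persistent. It satisfies
$$x^{t+1}=x^t+\delta\big(r(x^t)+u^t\big),\qquad|u^t|\le3\delta L\,R^t.\tag{8}$$

*4. From an open-loop error to a Lipschitz feedback:* the sequence (8) may pass arbitrarily close to itself with different values of $u^t$. The next lemma removes this obstacle. Closing an orbit at a well-chosen return is the idea behind Pugh's closing lemma [17].

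**Lemma III.5.** Let $\delta L\le1/3000$, and let (8) have a persistent solution. Then there are a persistent sequence $y^t$ and a $2401L$-Lipschitz map $u$, defined on the set of its terms, such that
$$y^{t+1}=y^t+\delta\big(r(y^t)+u(y^t)\big),\qquad|u(y^t)|\le120\,\delta L\,|r(y^t)|.$$
□

*5. One delay system for a sequence of values of $\delta$:* let $\delta_k:=8^{-k}/(3000L)$ for $k\ge0$, and let $y_k^t$ and $u_k$ be given by Lemma III.5 for $\delta=\delta_k$. Define $p=0$ on the diagonal of $\mathbb R^n\times\mathbb R^n$, and
$$p(y_k^t,y_k^{t-1}):=u_k(y_k^t)\quad\text{on}\quad S_k:=\{(y_k^t,y_k^{t-1}):t\in\mathbb Z\}.$$
For $\xi=(x,w)$ put $e(\xi):=|x-w|$. On $S_k$, Lemma III.5 gives
$$\tfrac12\delta_k|r(x)|\le e(\xi)\le2\delta_k|r(x)|,\qquad|p(\xi)|\le240L\,e(\xi).$$

We check that $p$ is Lipschitz. Let $\xi=(x,w)\in S_k$, $\xi'=(x',w')$ and $d:=|x-x'|+|w-w'|$.

- If $\xi'\in S_k$, then $|p(\xi)-p(\xi')|\le2401Ld$.
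- If $\xi'$ is on the diagonal, then $e(\xi)\le d$, so $|p(\xi)|\le240Ld$.
- If $\xi'\in S_j$ with $j>k$, then $e(\xi')\le\frac14\delta_k(|r(x)|+Ld)\le\frac12e(\xi)+\frac14d$. Together with $e(\xi)\le e(\xi')+d$, this gives $e(\xi)\le\frac52d$ and $e(\xi')\le\frac32d$. Hence $S_k$ and $S_j$ are disjoint, and $|p(\xi)-p(\xi')|\le960Ld$.

So $p$ is well defined and extends to a Lipschitz map on $\mathbb R^{2n}$. Set $f(x,w):=r(x)+p(x,w)$, so that $f(x,x)=r(x)$. For $\delta=\delta_k$, the delay system has the solution $(y_k^t,y_k^{t-1})$. By Lemma III.4(b), $\mathcal Z$ is not GAS for any $\delta_k$. Since $\delta_k\to0$, statement (ii) fails. ∎

## IV. The largest admissible time-scale parameter

### A. The sharp constant

Let $\delta^\star(G,q)$ be the supremum of those $\bar\delta\ge0$ such that, for all $\delta\in(0,\bar\delta)$, the set $\mathcal Z$ is GAS in every realization with data $(G,q)$.

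**Theorem IV.1.** For every $q\in[0,1)$,
$$\lim_{G\to\infty}\frac{G\,\delta^\star(G,q)}{1-q}=\eta^\star .$$
□

The limit describes the regime in which the coupling, rather than the discretization of $r$, restricts $\delta$. In that regime, the explicit bound (6) is optimal up to the factor $1+\eta^\star\le2$.

### B. Proof of Theorem IV.1

We use three steps. The symbol $o(1)$ denotes quantities that vanish as $G\to\infty$, uniformly in time and over the realizations and solutions considered.

*1. Lower bound:* fix $0<\vartheta<\eta<\eta^\star$ and let $\delta\le\vartheta(1-q)/G$. Choose $\kappa$ with $\kappa/(1+\kappa)>\vartheta$, so that (7) holds for large $G$.

Consider a solution starting in $\mathcal K$, and write $v^t:=f(x^t,w^t)$, $a:=r(x^0)$ and $R:=|a|$. By (2c), $E^{t+1}\le qE^t+(1-q)\vartheta|v^t|$. By convexity,
$$(E^{t+1})^2\le q(E^t)^2+(1-q)\vartheta^2|v^t|^2 .$$
Fix an integer $T$. For $0\le t\le T$ we have $|r(x^t)-a|\le o(1)R$, and hence $|v^t-a|^2\le(E^t)^2+o(1)R^2$. Summing over $t$ and using $E^0\le\kappa R$ gives
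$$\frac1T\sum_{t=0}^{T-1}\Big(|v^t-a|^2-\vartheta^2|v^t|^2\Big)\le\epsilon R^2,\qquad\epsilon:=\frac{\kappa^2}{(1-q)T}+o(1).$$
The summand is convex in $v^t$, so the mean velocity $\bar v$ satisfies the same bound. Multiplying by $1-\vartheta^2$ and completing the square, we obtain
$$\big|(1-\vartheta^2)\bar v-a\big|^2\le(\vartheta^2+\epsilon)R^2 .$$
The vector $(1-\vartheta^2)\bar v$ is the velocity of the segment from $x^0$ to $x^T$, traversed in time $\tau:=T\delta/(1-\vartheta^2)$. Along this segment $|r-a|\le o(1)R$. If we choose first $T$ and then $G$ large, the segment solves (3). The same holds for all later segments because $\mathcal K$ is invariant. Lemma III.3 now shows that the lower limit is at least $\eta^\star$.

*2. A realization with equality in (2c):* given a Lipschitz map $u:\mathbb R^n\to\mathbb R^n$, let $w=(w_1,w_2)\in\mathbb R^n\times\mathbb R$ and $h(x)=(x,0)$, and define
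$$E=G|x-w_1|+|w_2|,\qquad g=(x,\,qE),\qquad f=r(x)+P_{E\mathbb B}[u(x)].$$
This is a realization with data $(G,q)$. Suppose a persistent sequence satisfies $y^{t+1}=y^t+\delta(r(y^t)+u(y^t))$ and
$$|u(y^t)|\le E^t:=G\sum_{k\ge0}q^k\,|y^{t-k}-y^{t-k-1}|<\infty\quad\text{for all }t.\tag{9}$$
Then $y^t$ and $w^t=(y^{t-1},qE^{t-1})$ form a solution. By Lemma III.4(b), $\mathcal Z$ is not GAS.

*3. Upper bound:* fix $\vartheta>\eta^\star$ and let $\delta=\vartheta(1-q)/G$. It suffices to construct $u$ and $y^t$ satisfying (9) for all large $G$.

Suppose first that $\vartheta>1$. Take $y\notin Z$, $R=|r(y)|$ and $k_0=2/(\vartheta-1)$. Let the sequence alternate between $y$ and $y+\delta k_0r(y)$. The two required values of $u$ have norm at most $(k_0+1+o(1))R$, while $E^t=\vartheta k_0R=(k_0+2)R$. So (9) holds.

Now let $\vartheta\le1$. Choose $\eta\in(\eta^\star,\vartheta)$, put $c=\sqrt{1-\eta^2}$, and take a persistent solution $x(\cdot)$ of (3). Set $x^0=x(0)$. For $t\ge0$, let $x^{t+1}$ be the first later point of the curve at distance $\delta R^t/c$ from $x^t$. Define the points with negative index in the same way, moving backward.

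In the ball of radius $\delta R^t/c$ about $x^t$, the velocity $\dot x$ is within $(\eta+o(1))R^t$ of $r(x^t)$. Hence these points exist, the time between consecutive ones is comparable to $\delta$, and the sequence is persistent. Moreover, $v^t:=(x^{t+1}-x^t)/\delta$ forms with $r(x^t)$ an angle whose cosine is at least $c-o(1)$. Therefore
$$|v^t|=\big(1/c+o(1)\big)R^t,\qquad|v^t-r(x^t)|\le\big(\eta/c+o(1)\big)R^t.\tag{10}$$

There are two cases.

- Some pair $s<t$ satisfies $|x^t-x^s|\le\delta^2LR^{t-1}$. Choose one with $t-s$ minimal, and let $y$ repeat the distinct points $x^s,\dots,x^{t-1}$ periodically. This changes one velocity by $o(1)R^{t-1}$, so (10) still holds. The required map $u$ is defined on a finite set and is therefore Lipschitz.
- No such pair exists. Take $y=x$. For $s<t$, the difference of the required values of $u$ is at most a constant times $R^s+R^t\le2R^t+L|x^t-x^s|$. Since $|x^t-x^s|>\delta^2LR^{t-1}$ and $R^t\le2R^{t-1}$, the map $u$ is Lipschitz, with a constant depending on $\delta$.

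In both cases we extend $u$ to $\mathbb R^n$. Consecutive values of $|r(y^t)|$ have ratio $1+o(1)$, so (10) gives $E^t=(\vartheta/c+o(1))|r(y^t)|$. Since $\vartheta>\eta$, (9) holds for large $G$. ∎

## V. Aggregative games over networks

### A. Primal TRADES

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set $X_i$. Its cost is $J_i(x_i,\sigma(x))$, where $\sigma(x)=\frac1N\sum_j\phi_j(x_j)$. As in [1], let
$$\tilde F_i(x_i,s):=\nabla_1J_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_2J_i(x_i,s).$$
The pseudo-gradient $F$ has blocks $F_i(x)=\tilde F_i(x_i,\sigma(x))$.

**Standing Assumption V.1.** Each $\phi_i$ is $\beta_\phi$-Lipschitz. Each $\tilde F_i$ is Lipschitz, with constant $\beta$ in its second argument. The matrix $\mathcal W=(w_{ij})$ is doubly stochastic and belongs to a strongly connected digraph with self-loops, so that $\varsigma:=|\mathcal W-\frac1N11^\top|<1$. □

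Primal TRADES [1, Alg. 1] has a parameter $\gamma>0$, starts from $z_i^0=0$, and iterates
$$x_i^{t+1}=x_i^t+\delta\Big(P_{X_i}\big[x_i^t-\gamma\tilde F_i(x_i^t,\phi_i(x_i^t)+z_i^t)\big]-x_i^t\Big),\tag{11a}$$
$$z_i^{t+1}=\sum_jw_{ij}\big(z_j^t+\phi_j(x_j^t)\big)-\phi_i(x_i^t).\tag{11b}$$
Its reduced field is $r(x)=P_X[x-\gamma F(x)]-x$, where $X=\prod_iX_i$. If each cost is convex in the player's own strategy, $Z$ is the set of Nash equilibria.

**Corollary V.2.** Suppose $Z$ is nonempty and compact, and $\eta^\star>0$. Then $|x^t|_Z\to0$ from every initial strategy whenever
$$0<\delta<\frac{\eta^\star}{1+\eta^\star}\cdot\frac{1-\varsigma}{\gamma\beta\beta_\phi+2L}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the subspace $\{\sum_iz_i=0\}$, which (11b) preserves. Put $h(x)=-\Pi\phi(x)$, where $\phi$ stacks the maps $\phi_i$. The blocks of $\psi=z-h(x)$ are the errors $\phi_i(x_i)+z_i-\sigma(x)$. For frozen $x$, (11b) maps $\psi$ to $(\mathcal W\otimes I)\psi$. So (2) holds with $E=\gamma\beta|\psi|$, $q=\varsigma$ and $G=\gamma\beta\beta_\phi$, and (6) applies. ∎

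No monotonicity is required. For instance, the corollary covers unconstrained games in which $F=\Lambda(x)\nabla V(x)$ for a Lyapunov candidate $V$ and positive diagonal weights $\Lambda(x)$ of bounded ratio.

### B. Primal-Dual TRADES without a rank condition

Now let the players be subject only to the coupling constraints $Ax\le b$, where $A=[A_1\cdots A_N]$ and $b=\sum_ib_i$. Fix $\rho>0$. Primal-Dual TRADES [1, Alg. 2] starts from $z_i^0=0$ and $y_i^0=0$, and combines (11b) with
$$\begin{aligned}
\pi_i^t&=\big[\lambda_i^t+\rho\big(N(A_ix_i^t-b_i)+y_i^t\big)\big]_+,\\
x_i^{t+1}&=x_i^t-\delta\big(\tilde F_i(x_i^t,\phi_i(x_i^t)+z_i^t)+A_i^\top\pi_i^t\big),\\
\lambda_i^{t+1}&=\textstyle\sum_jw_{ij}\lambda_j^t+\frac{\delta}{\rho}(\pi_i^t-\lambda_i^t),\\
y_i^{t+1}&=\textstyle\sum_jw_{ij}\big(y_j^t+N(A_jx_j^t-b_j)\big)-N(A_ix_i^t-b_i).
\end{aligned}$$

**Theorem V.3.** Let $F$ be $\mu$-strongly monotone, and suppose $A\bar x<b$ for some $\bar x$. Let $x^\star$ be the variational GNE. There is $\bar\delta>0$ such that, for every $\delta\in(0,\bar\delta)$ and all initial strategies and multipliers,
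$$|x^t-x^\star|\le a_1e^{-a_2t}.$$
Here $a_1$ depends on the initial condition, while $a_2>0$ and $\bar\delta$ do not. All the $\lambda_i^t$ converge to a common optimal multiplier. □

Full row rank implies Slater's condition, so this extends [1, Th. IV.3]. It permits more constraints than variables. In particular, polyhedral local constraints such as boxes can be appended to $A$ and satisfied asymptotically, provided a Slater point remains.

The theorem cannot follow from [1, Th. II.5]. For $F(x)=x$ with constraints $\pm x\le1$, the reduced field (12) below equals $(0,-1,-1)$ at $x=0$, $\lambda=(\ell,\ell)$, for every $\ell\ge\rho$. The reduced system is therefore not globally exponentially stable, as in the example of [14].

### C. Proof of Theorem V.3

*1. The algorithm is a realization:* the slow state is $\chi=(x,\lambda)$, where $\lambda$ is the mean of the $\lambda_i$. The fast state consists of the deviations $\lambda_i-\lambda$ and of the zero-sum vectors $z$ and $y$. As in [1], $h$ is the fast state at which all multipliers agree and both trackers are exact.

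Let $\psi$ be the deviation from $h$. For frozen $\chi$, averaging contracts $\psi$ by the factor $\varsigma$. The only other term is the projection of the vectors $\frac\delta\rho(\pi_i-\lambda_i)$ onto the zero-sum subspace. It vanishes at $\psi=0$ and has norm at most $\delta(1+1/\rho)|\psi|$. For small $\delta$, (2) thus holds with $E$ a multiple of $|\psi|$ and $q=(1+\varsigma)/2$. The reduced field is
$$r(\chi)=\big(-F(x)-A^\top\pi,\ (\pi-\lambda)/\rho\big),\qquad\pi:=[\lambda+\rho(Ax-b)]_+ .\tag{12}$$
Its zeros are the KKT pairs, so $Z=\{x^\star\}\times\Lambda^\star$ with $\Lambda^\star$ a nonempty polyhedron. Every $\lambda^\star\in\Lambda^\star$ satisfies $\lambda^\star\ge0$ and $\langle\lambda^\star,b-A\bar x\rangle=\langle F(x^\star),\bar x-x^\star\rangle$. Hence $Z$ is compact.

*2. The margin is positive:* this is the content of the next lemma.

**Lemma V.4.** For the field (12), there are $\eta,a>0$ such that $Z$ is GAS for (3), and every solution of (3) satisfies $|\chi(\tau)|_Z=O(e^{-a\tau})$. □

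*3. Convergence:* apply Step 2 of Section III-B with this $\eta$. If the solution never enters $\mathcal K$, Lemma III.2 shows that $\chi^t$ converges to a point of $Z$ at rate $\omega^t$. Otherwise, its interpolation eventually solves (3), so $|\chi^t|_Z=O(e^{-a\delta t})$. In both cases $E^t$ and the increments of $\chi^t$ decay geometrically, which proves the claims. ∎

## VI. Examples

**Example VI.1 (Zero margin).** In $\mathbb R^2$, let $r(x)=-\ell^2x+\ell x^\perp$, where $\ell=\min\{1,|x|^2\}$ and $x^\perp=(-x_2,x_1)$. Since
$$|x+\delta r(x)|^2=|x|^2\big(1-2\delta\ell^2+\delta^2\ell^2(1+\ell^2)\big),$$
the origin is GAS for the discrete reduced system for every $\delta<1$. However, $\ell x^\perp$ differs from $r(x)$ by at most $\ell|r(x)|$. So for every $\eta$, all sufficiently small circles are orbits of (3), and $\eta^\star=0$. □

**Example VI.2 (Positive margin without a quadratic-type function).** In $\mathbb R^2$, let
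$$r(x)=-\min\big\{1,\ |x|^3+[x_1^2-|x_2|]_+\big\}\,x .$$
This field is Lipschitz, and $V=|x|^2$ shows that $\eta^\star=1$. Suppose a $C^1$ function $W$ satisfies (5). Then $|\nabla W|\le C|r|$ and $\langle\nabla W,r\rangle\le-c|r|^2$ for some $C,c>0$.

For small $s>0$, integrating along the $x_1$-axis gives $W(s,0)-W(0)\ge cs^4/4$. Integrating instead along the parabola $x_2=x_1^2$ up to $(s,s^2)$, and then vertically, gives $W(s,0)-W(0)=O(s^5)$. This is a contradiction. □

**Example VI.3 (The margin governs TRADES itself).** Let $N\ge2$, $X_i=\mathbb R^2\cong\mathbb C$ and $\phi_i(x_i)=x_i$. Let $\mathcal W$ be symmetric and positive semidefinite. Fix $\theta\in(0,\pi/2)$ with $\cos\theta\le1/10$, and take
$$J_i=\frac{\cot\theta-1}{2N}|x_i|^2+\langle x_i,C\sigma\rangle,\qquad C=1+\mathrm i .$$
Then $\tilde F_i(x_i,s)=Dx_i+Cs$ with $D=(\cot\theta-\mathrm i)/N$. The map $F$ acts as $D$ on zero-sum vectors and as $D+C$ on consensus vectors. The function $V=|D||\Pi x|^2+|D+C||x-\Pi x|^2$ shows that $\eta^\star\ge\cos\theta$. With $\beta=\sqrt2$ and $L\le1.5\gamma$, Corollary V.2 gives convergence for
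$$\delta\gamma<\tfrac15(1-\varsigma)\cos\theta .$$

Put $\alpha=\delta\gamma$. Along a zero-sum eigenvector of $\mathcal W$ with eigenvalue $\varsigma$, the poles of (11) solve
$$(\zeta-1+\alpha D)(\zeta-\varsigma)+\alpha C(\zeta-1)=0 .$$
Vieta's formulas give
$$\operatorname{Re}\sum_{j=1}^2\frac1{1-\zeta_j}=\frac{N\sin\theta\cos\theta}{\alpha}+\frac{1-N\sin\theta(\sin\theta-\cos\theta)}{1-\varsigma}.$$
The right-hand side is negative when $\delta\gamma\ge3(1-\varsigma)\cos\theta$, so one pole then lies outside the unit disc. The prescribed initialization $z^0=0$ is not an eigenvector of this two-dimensional system, so the iterates diverge. The threshold is thus of order $(1-\varsigma)\cos\theta$ for every $N$, although the strong monotonicity constant is only $(\cot\theta)/N$. □

## VII. Conclusion and Outlook

The angle margin decides whether time-scale separation preserves global asymptotic stability, and it determines how much separation is needed. Positivity of the margin replaces the exponential stability hypothesis of [1] and removes the rank condition from Primal-Dual TRADES. We have not treated unbounded equilibrium sets, which arise when Slater's condition fails, or continuous-time interconnections.

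## Appendix

### A. Proofs of the technical lemmas of Section III

*Proof of Lemma III.2:* by (2b), $|x^{t+1}-x^t|\le\delta(R^t+E^t)$. If $E^t\le\kappa R^t$, then (2c) and the Lipschitz continuity of $r$ give
$$E^{t+1}-\kappa R^{t+1}\le-(1-q)\kappa R^t+(G+\kappa L)\,\delta(1+\kappa)R^t\le0 .$$
If $E^t>\kappa R^t$, then $|x^{t+1}-x^t|\le\delta(1+1/\kappa)E^t$. Inserting this in (2c) and using (7) gives $E^{t+1}\le\omega E^t$. ∎

*Proof of Lemma III.3:* the distance of $(x,w)$ from $\mathcal Z$ is comparable to $|x|_Z+E(x,w)$. Up to the time of entry into $\mathcal K$, Lemma III.2 gives $E^t\le\omega^tE^0$ and keeps $x^t$ within a constant times $E^0$ of $x^0$. If the solution never enters $\mathcal K$, then $x^t$ converges and $R^t<E^t/\kappa\to0$, so the limit lies in $Z$.

In $\mathcal K$ we have $E^t\le\kappa L|x^t|_Z$ and $|x^{t+1}-x^t|\le\delta(1+\kappa)L|x^t|_Z$. Hence $|x^t|_Z+E^t$ is at most a constant times the distance from $Z$ of the latest vertex of the polygon. The vertices lie on a solution of (3), so stability and attractivity of $\mathcal Z$ follow from those of $Z$. ∎

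*Proof of Lemma III.4:* (a) Along (3), $|x|_Z$ changes at a rate of at most $2L|x|_Z$. So a solution outside $Z$ never meets $Z$, and it extends to all times. If some solution does not approach $Z$, its extension is persistent.

Otherwise $Z$ is unstable. Then there are $\epsilon>0$ and solutions that start at distances tending to zero and first reach distance $\epsilon$ at times $\tau_k$. The rate bound forces $\tau_k\to\infty$. Shift each $\tau_k$ to zero. The right-hand side of (3) is continuous with compact convex values, so a subsequence converges locally uniformly to a solution on $(-\infty,0]$. This solution is bounded and satisfies $|x(0)|_Z=\epsilon$. Its forward extension is persistent.

(b) If $x^t$ does not approach $Z$, attractivity fails. Otherwise the solution is bounded in negative time. A GAS compact set of a continuous map attracts compact sets uniformly, by stability and a finite covering argument. If $\mathcal Z$ were GAS, then $(x^0,w^0)$, being the $k$-th iterate of $(x^{-k},w^{-k})$ for every $k$, would belong to $\mathcal Z$. This contradicts $x^0\notin Z$. ∎

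*Proof of Lemma III.5:* put $\nu:=3\delta L\le10^{-3}$. We construct a persistent sequence, either periodic or with all terms distinct, whose errors are at most $40\nu|r(y^t)|$ and which satisfies
$$|y-y'|\ge\tfrac{\delta}{10}\min\{|r(y)|,|r(y')|\}\tag{13}$$
for any two terms with different indices, taken within one period in the periodic case. This suffices. Indeed, the error is then a function $u$ of the point, and
$$|u(y)-u(y')|\le40\nu\big(20/\delta+L\big)|y-y'|\le2401L\,|y-y'| .$$

Call a pair $s<t$ *close* if $|x^t-x^s|\le\frac\delta4\max\{R^s,R^t\}$. If there is no close pair, take $y=x$. Otherwise, fix a close pair with $t-s$ minimal. Set
$$a:=r(x^t),\qquad R:=|a|,\qquad K:=\lfloor1/(100\nu)\rfloor,$$
so that $K\nu\le0.01$ and $1/K\le112\nu$.

In one step, $r$ changes by at most $\nu$ times its norm. Also $|r(x^s)-a|\le\nu R$, because the pair is close. Consequently,
$$|r(x^{t-j})-a|\le0.02R,\qquad|r(x^{s-j})-a|\le0.02R\qquad(0\le j\le K).\tag{14}$$
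Each of the $K$ steps preceding time $t$ is therefore within $0.03\,\delta R$ of $\delta a$. So $(t-j,t)$ is not close for $1\le j\le K$, and hence $t-s>K$.

Let $d_j:=|x^{t-j}-x^{s-j}|$. By (8) and (14), $d_0\le0.255\,\delta R$ and $(1-\nu)d_{j+1}\le d_j+2.04\,\nu\delta R$ for $j<K$. It follows that
$$d_j\le\frac{0.255+2.04K\nu}{1-K\nu}\,\delta R\le0.28\,\delta R\qquad(0\le j\le K).$$

Set $y^k:=x^k$ for $s\le k\le t-K$, and
$$y^{t-j}:=\tfrac jK\,x^{t-j}+\big(1-\tfrac jK\big)x^{s-j}\qquad(0\le j\le K).$$
Then $y^t=x^s=y^s$, and we extend $y$ periodically. The modified points satisfy $|r(y^{t-j})-a|\le0.03R$, so they lie outside $Z$. For $1\le j\le K$,
$$y^{t-j+1}-y^{t-j}=\tfrac jK(x^{t-j+1}-x^{t-j})+\big(1-\tfrac jK\big)(x^{s-j+1}-x^{s-j})+\tfrac1K(x^{s-j+1}-x^{t-j+1}).$$
The error of this step is at most
$$1.02\,\nu R+Ld_j+\frac{d_{j-1}}{K\delta}\le33\,\nu R\le40\,\nu\,|r(y^{t-j})| .$$

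It remains to verify (13) for $s\le k<k'<t$.

- If $k'\le t-K$, the pair $(k,k')$ is not close, by minimality.
- If $k\ge t-K$, all steps between $y^k$ and $y^{k'}$ are within $0.07\,\delta R$ of $\delta a$. Hence $|y^{k'}-y^k|\ge0.93\,\delta R$.
- Otherwise $k<t-K$ and $k'=t-j$ with $0<j<K$. Both pairs $(k,t-j)$ and $(s-j,k)$ are shorter than $(s,t)$, so neither is close. By (14), $x^k$ is farther than $0.245\,\delta R$ from both $x^{t-j}$ and $x^{s-j}$. The point $y^{k'}$ is within $d_j/2\le0.14\,\delta R$ of one of them. Hence $|y^{k'}-y^k|>0.105\,\delta R$.

In the last two cases $|r(y^{k'})|\le1.03R$, so (13) holds. ∎

### B. Proof of Lemma V.4

Below, $c$ and $C$ denote positive constants that depend only on the game and on $\rho$, and may change from line to line. We use Hoffman's bound [18]: the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints.

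*Basic estimates.* Write $F^\star=F(x^\star)$ and $v=(\pi-\lambda)/\rho$. By the definition of $\pi$, the vector $Ax-b-v$ is nonpositive and orthogonal to $\pi$. Substituting $\lambda=\pi-\rho v$, we obtain, for every $\hat\chi=(\hat x,\hat\lambda)$ with $\hat\lambda\ge0$,
$$\langle\chi-\hat\chi,r(\chi)\rangle\le-\langle F(x),x-\hat x\rangle-\rho|v|^2+\langle\pi,A\hat x-b\rangle-\langle\hat\lambda,Ax-b\rangle.\tag{15}$$
Introduce the polyhedron and the residual
$$Y:=\{(x^\star,\hat\lambda):\hat\lambda\ge0,\ A^\top\hat\lambda=-F^\star\}\supseteq Z,\qquad\mathcal R^2:=|x-x^\star|^2+|v|^2+|A^\top\pi+F^\star|^2 .$$
For $\hat\chi\in Y$, inequality (15) and strong monotonicity give
$$\langle\chi-\hat\chi,r(\chi)\rangle\le-\mu|x-x^\star|^2-\rho|v|^2+\langle\pi-\hat\lambda,Ax^\star-b\rangle.\tag{16}$$
The last term is nonpositive when $\hat\chi\in Z$.

Hoffman's bound, applied at $\pi\ge0$, gives $|\chi|_Y\le C\mathcal R$. The set $Z$ is obtained from $Y$ by requiring $\hat\lambda_\ell=0$ for each constraint $\ell$ that is inactive at $x^\star$. If $\pi_\ell>0$ for such an $\ell$, then $[Ax-b]_\ell=v_\ell$, which forces $\mathcal R\ge c$. So $\pi_\ell\le C|\pi|\mathcal R$ in all cases, and Hoffman's bound gives
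$$|\chi|_Z\le C(1+|\pi|)\,\mathcal R.\tag{17}$$
On $Y$ we have $Ax^\star-b\le v\le0$ and $r=(-\rho A^\top v,v)$. Thus $r$ is bounded on $Y$, and $|r(\chi)|\le C(1+|\chi|_Y)$.

*Two quadratic functions.* We use the cross term of [13], namely $H(\chi):=\langle x-x^\star,A^\top\lambda+F^\star\rangle$. It satisfies $|H|\le\frac12|A||\chi|_Y^2$ and $|\nabla H|\le|A||\chi|_Y$. Young's inequality gives
$$\langle\nabla H,r\rangle\le-\tfrac12|A^\top\pi+F^\star|^2+C\big(|x-x^\star|^2+|v|^2\big).$$
For $S\in\{Z,Y\}$, let $V_S:=\frac12|\chi|_S^2+kH$ with $k>0$ small. Then $\frac14|\chi|_S^2\le V_S\le|\chi|_S^2$ and $|\nabla V_S|\le2|\chi|_S$.

Apply (16) with $\hat\chi=P_S[\chi]$. When $S=Y$, note that $|\pi-\hat\lambda|\le\rho|v|+|\chi|_Y\le C\mathcal R$. We obtain
$$\langle\nabla V_Z,r\rangle\le-c\mathcal R^2,\qquad\langle\nabla V_Y,r\rangle\le-c\mathcal R^2+C\mathcal R\le-cV_Y+C.\tag{18}$$

*The angle at infinity.* The function $B:=\sqrt{1+V_Y}$ has bounded gradient. It satisfies $|r|\le CB$ and $\langle\nabla B,r\rangle\le-cB+C$.

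Let $Q(\chi):=|\chi-(\bar x,0)|$. Apply (15) with $\hat\chi=(\bar x,0)$. Slater's condition and $|\lambda|\le|\pi|+\rho|v|$ give
$$Q\,\langle\nabla Q,r\rangle\le|F(\bar x)||x-\bar x|-\mu|x-\bar x|^2-\rho|v|^2-c|\pi|\le C-cQ .$$
So $\langle\nabla Q,r\rangle\le-c$ outside a ball. For small $k'>0$, the function $V_\infty:=Q+k'B$ is radially unbounded. Outside that ball it has bounded gradient and satisfies $\langle\nabla V_\infty,r\rangle\le-cB$.

Since $|r|\le CB$ and $B\ge1$, for all sufficiently small $\eta$ the function $V_\infty$ decreases along (3), outside the ball, at a rate bounded away from zero. Every solution therefore enters and remains in a fixed compact sublevel set $\Omega$ of $V_\infty$, which we choose to contain a neighborhood of $Z$.

*Conclusion.* On $\Omega$, (17) and (18) give $\langle\nabla V_Z,r\rangle\le-c|\chi|_Z^2$. The perturbation in (3) adds at most $2\eta L|\chi|_Z^2$. After decreasing $\eta$ if necessary, $V_Z$ decays exponentially in $\Omega$ at a fixed rate. This proves both claims. ∎
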